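\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{question}[thm]{Question}
\newtheorem{Defn}[thm]{Definition}

\title{The Benford Test and the Rule of Succession}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Garrabrant et al.\ that one
time-bounded algorithm can converge to $p$ on every irreducible pattern of
sentences with probability $p$. Our algorithm is a max-min of smoothed
frequencies, and the proof squeezes it between one row and one column of a
matrix. The only lemma needed also yields, in a few lines, the theorem for
their original algorithm $A_{L,T}$.
\end{abstract}

\section{Introduction}

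Fix a simple listing $\phi_1,\phi_2,\ldots$ of the sentences of ZFC, which we
assume to be consistent. We want a machine that is given $N$, has too little
time to settle $\phi_N$, and still returns a sensible probability for it.
Probabilities on sentences have long been studied without such a time limit
\cite{Demski,Gaifman,Hutter}. Garrabrant et al.\ \cite{ALU} imposed one and
formulated the \emph{generalized Benford test}: along any quickly recognizable
set of sentences whose truth values look like tosses of a coin of bias $p$,
the outputs must tend to $p$. Their main theorem is that an algorithm
$A_{L,T}$ passes this test.

The only earlier proof we know is theirs. The algorithm gives each point of a
grid of probabilities a max-min score, normalized by the law of the iterated
logarithm, and returns the best point. One lemma shows that some point has
bounded score, and a second shows that points far from $p$ eventually do not.
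Two later results are close in spirit but prove different statements.
Garrabrant, Soares and Taylor \cite{GST} follow a similar two-lemma plan in a
stochastic model with delayed feedback. Logical inductors learn pseudorandom
frequencies \cite[Theorem 4.4.2]{LI}, but under another notion of
pseudorandomness and without the runtime bound required here.

In this paper, we dispense with the grid and the score, and so with both
lemmas. Our algorithm returns
$$\max_X\ \min_Y\ \frac{H+Y}{Q+X+Y},$$
where $X$ and $Y$ are code numbers of machines that accept $N$, and $H$ counts
the theorems in a sample of $Q$ sentences accepted by both. If $Z$ recognizes
the pattern, then setting $X=Z$ bounds the output from below by $p-o(1)$, and
setting $Y=Z$ bounds it from above by $p+o(1)$. This is Theorem~\ref{new}. The
theorem of \cite{ALU} names a particular algorithm, so we also prove it for
$A_{L,T}$ itself, as Theorem~\ref{old}. That proof keeps their bound on the
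best score, and replaces their analysis of the points far from $p$ by the sum
of two inequalities.

The samples, the use of $Z$ in both roles, and the appeal to there being only
finitely many short machines all come from \cite{ALU}. Charging each side of a
minimax for its index appears in \cite{GST}. Our charge takes the form of
fictitious observations, as in Laplace's rule of succession. A max-min of
averages over intersections is the classical formula for isotonic regression
\cite[Chapter 1]{RWD}, where bounding it by fixing one argument is standard;
see \cite{Chatterjee} for a penalized version. Our contribution is to combine
these ideas so that the max-min is itself the prediction.

\section{The Benford Test}

As in \cite{ALU}, fix an increasing, time-constructible function $T$ with
$N\leq T(N)\leq 3\uparrow^k N$ for some $k$, in Knuth's arrow notation, and
put $R(N)=T(N)N^4\log T(N)$. Logarithms are to base $2$ unless marked
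otherwise.

The motivating example takes $\phi_{s_n}$ to assert that $3\uparrow^n 3$ has
leading decimal digit $1$. These digits appear to be out of computational
reach, while Benford's law suggests the probability $\log_{10}2$. The
\emph{Benford test} asks for a machine $M$ with runtime $O(R(N))$ such that
$M(s_n)\to\log_{10}2$. It is a special case of the test in the next section,
provided that $\{s_n\}$ is an irreducible pattern with probability
$\log_{10}2$. That proviso is a conjecture in \cite{ALU}, and we do not use it.

\section{Irreducible Patterns}

Let $U$ be a universal Turing machine for a prefix-free binary encoding of
machines, and let $K(X)\geq1$ be the length of the code of $X$. We identify
$X$ with the integer whose binary expansion is a $1$ followed by that code, so
that
$$K(X)\leq\log X<K(X)+1.$$
Write $S_X$ for the set of $i$ such that $U(X,i)$ accepts within $T(i)$ steps.
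The next two definitions are those of \cite{ALU}.

\begin{Defn}\label{IP}
Let $S=S_Z$ be infinite, where $U(Z,i)$ always halts within $T(i)$ steps, and
suppose that ZFC decides $\phi_i$ for each $i\in S$. When $S\cap S_W$ has at
least $m$ elements, let $r(m,W)$ be the fraction of its first $m$ elements
that index provable sentences. Call $S$ an \emph{irreducible pattern} with
probability $p\in[0,1]$ if, for some constant $c$,
$$|r(m,W)-p|<cK(W)\sqrt{\frac{\log\log m}{m}}$$
for all machines $W$ and all $m\geq3$ for which $r(m,W)$ is defined.
\end{Defn}

\begin{Defn}
A machine $M$ with outputs in $[0,1]$ \emph{passes the generalized Benford
test} if its runtime is $O(R(N))$ and, for every irreducible pattern $S$ with
probability $p$, we have $M(N)\to p$ as $N\to\infty$ through $S$.
\end{Defn}

\section{Two Learning Algorithms}

Both algorithms work from the same data. Let $L$ be the proof search that
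accepts $i$ on finding a proof of $\phi_i$, rejects $i$ on finding a
refutation, and runs forever if there is neither. Put
$$TM(N)=\{X : K(X)<\log N\text{ and }N\in S_X\}.$$
Both algorithms return $0$ if this set is empty. All maxima and minima over
machines are taken over $TM(N)$.

To form the \emph{sample} of $X$ and $Y$ at stage $N$, list the elements
$i\leq N$ of $S_X\cap S_Y$ in increasing order, stopping just before the first
one, if any, on which $U(L,i)$ fails to halt within $T(N)$ steps. Let
$Q_N(X,Y)$ be the size of the sample, and $H_N(X,Y)$ the number of its
elements that $L$ accepts. Both counts are symmetric in $X$ and $Y$.

\begin{Defn}
The algorithm $G_{L,T}$ returns
$$G_{L,T}(N)=\max_X\ \min_Y\ g_N(X,Y),\qquad\text{where}\qquad
g_N(X,Y)=\frac{H_N(X,Y)+Y}{Q_N(X,Y)+X+Y}.$$
\end{Defn}

\noindent Think of two players, each naming a class of sentences that contains
$\phi_N$. The maximizer's choice adds $X$ fictitious false sentences to the
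sample, and the minimizer's adds $Y$ fictitious true ones. A player can use a
complicated machine to select a misleading sample, but pays for it with many
unfavorable observations.

We next recall $A_{L,T}$. Put $\lambda(q)=\sqrt{q\log\log q}$, where
$\log\log q$ is read as $1$ for $q<4$, following the convention of \cite{ALU}.
Thus $\lambda$ is increasing. Let
$$B_N(X,Y,P)=\max\left(K(X),\
\frac{|H_N(X,Y)-P\,Q_N(X,Y)|}{K(Y)\,\lambda(Q_N(X,Y))}\right),$$
with the fraction read as $0$ for an empty sample.

\begin{Defn}
The algorithm $A_{L,T}$ returns a $P\in\{0,\frac1N,\ldots,\frac NN\}$ that
minimizes the score
$$V_N(P)=\max_Y\ \min_X\ B_N(X,Y,P).$$
\end{Defn}

\noindent The pseudocode in \cite{ALU} is the exhaustive search for this $P$,
with nested loops over $P$, $Y$ and $X$ that keep a running minimum, maximum
and minimum.\footnote{Its loop over $Y$ must be read as skipping machines
outside $TM(N)$, as the accompanying text intends. Otherwise one such machine
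would give every $P$ the score $N$. Its running minima start at $N$, which is
harmless because $B_N\leq\max(\log N,\sqrt N)<N$ for $N\geq2$.} Scores may be
irrational, so we let the machine compute each $B_N$ to within $\frac12$. We
use only that the output has score at most $1+\min_P V_N(P)$, so the
convergence proof covers exact minimizers too.

\begin{prop}\label{time}
$G_{L,T}$ runs in time $O(R(N)/N)$, and $A_{L,T}$ in time $O(R(N))$.
\end{prop}
\begin{proof}
There are $O(N^2)$ pairs of codes shorter than $\log N$. Testing a pair for
membership in $TM(N)$ and forming its sample takes $O(N)$ clocked runs of $U$,
each costing $O(T(N)\log T(N))$. The remaining arithmetic for the pair takes
time polynomial in $\log N$. The algorithm $G_{L,T}$ goes through the pairs
once, and $A_{L,T}$ does so $N+1$ times.
\end{proof}

\section{Passing the Generalized Benford Test}

By Proposition~\ref{time}, only convergence is left to prove. Fix an
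irreducible pattern $S=S_Z$ with probability $p$, and enlarge its constant so
that $c\geq2$. From now on $N$ ranges over the elements of $S$ with
$\log N>K(Z)$, so that $Z\in TM(N)$.

The sample of any $X$ with $Z$ is an initial segment of $S\cap S_X$. Its
counts $Q=Q_N(X,Z)$ and $H=H_N(X,Z)$ therefore satisfy
\begin{equation}\label{star}
|H-pQ|\leq cK(X)\lambda(Q).\tag{$\star$}
\end{equation}
For $Q\geq4$ this is Definition~\ref{IP} multiplied by $Q$. For $Q<4$ it holds
because $|H-pQ|\leq Q\leq2\sqrt Q$.

\begin{lem}\label{grow}
The quantity $d_N=\min_X\,(Q_N(X,Z)+X)$ tends to infinity.
\end{lem}
\begin{proof}
Suppose that $d_N\leq b$ infinitely often, for some integer $b$. There are
only finitely many $X\leq b$, so a single $X$ has $X\in TM(N)$ and
$Q_N(X,Z)<b$ for infinitely many $N$. These $N$ all lie in $S\cap S_X$, which
is therefore infinite. But $L$ halts on its first $b$ elements, so they all
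belong to the sample once $N$ is large, a contradiction.
\end{proof}

\begin{thm}\label{new}
The generalized Benford test is passed by $G_{L,T}$.
\end{thm}
\begin{proof}
Since either player may choose $Z$,
$$\min_X\ g_N(Z,X)\ \leq\ G_{L,T}(N)\ \leq\ \max_X\ g_N(X,Z).$$
Take any $X\in TM(N)$, with $Q$ and $H$ as in \eqref{star}, and put
$n=Q+X+Z\geq d_N$. Since $K(X)\leq\log n$ and $Q\leq n$, we have
$|H-pQ|\leq e(n)$, where $e(n)=c\lambda(n)\log n=o(n)$. Also $pQ+X\geq pn-Z$
and $pQ\leq pn$. Hence
$$g_N(Z,X)=\frac{H+X}{n}\geq p-\frac{Z+e(n)}{n},\qquad
g_N(X,Z)=\frac{H+Z}{n}\leq p+\frac{Z+e(n)}{n}.$$
So $|G_{L,T}(N)-p|\leq\sup_{n\geq d_N}(Z+e(n))/n$, which tends to $0$ by
Lemma~\ref{grow}.
\end{proof}

\begin{thm}[Garrabrant et al.\ \cite{ALU}]\label{old}
The generalized Benford test is passed by $A_{L,T}$.
\end{thm}
\begin{proof}
Rounding $p$ to $P_0=\lfloor pN\rfloor/N$ changes the left side of
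\eqref{star} by at most $Q/N\leq\lambda(Q)$. So
$B_N(Z,Y,P_0)\leq\max(K(Z),c+1)$ for every $Y$, and the output $P=A_{L,T}(N)$
has $V_N(P)\leq C$, where $C=K(Z)+c+1$. Taking $Y=Z$ in $V_N(P)$ gives an
$X\in TM(N)$ whose counts $Q=Q_N(X,Z)$ and $H=H_N(X,Z)$ satisfy
$$K(X)\leq C\qquad\text{and}\qquad|H-PQ|\leq CK(Z)\lambda(Q).$$
Adding \eqref{star} yields $|P-p|\,Q\leq C^2\lambda(Q)$. By Lemma~\ref{grow},
$Q\geq d_N-2^{C+1}\to\infty$. Since $\lambda(Q)=o(Q)$, it follows that
$P\to p$.
\end{proof}

\section{Final Remarks}

The iterated logarithm does not occur in the definition of $G_{L,T}$, and its
analysis needs only a sublinear error. The same algorithm therefore works
under a weaker hypothesis.

\begin{cor}\label{weak}
Replace the inequality in Definition~\ref{IP} by
$$m\,|r(m,W)-p|\leq f(m+W),$$
where $f$ is any nonnegative, nondecreasing function with $f(n)=o(n)$. Then
$G_{L,T}(N)$ still tends to $p$ along $S$.
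\end{cor}
\begin{proof}
Lemma~\ref{grow} does not use the inequality. In the proof of
Theorem~\ref{new}, take $e(n)=f(n)+2$, where the $2$ covers samples with
$Q<3$.
\end{proof}

The proof of Theorem~\ref{old} does not extend in this way, because it uses
the rate in \eqref{star} to bound the score.

\begin{question}
Does Corollary~\ref{weak} hold with $A_{L,T}$ in place of $G_{L,T}$?
\end{question}

\end{document}
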